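# Multipopulation Aggregative Games Beyond Nonexpansiveness: Optimal Correlated Equilibrium Seeking via Mean-Field Control and Disagreement

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study aggregative games with $P\ge2$ equally weighted populations. Each population best responds to a signal broadcast by its own coordinator, and the coordinators communicate over a time-varying, jointly connected, doubly stochastic network. The method of Kebriaei et al. drives the signals to consensus and assumes nonexpansive best responses. We show that coordinators who deliberately disagree can handle responses that are $P$ times more sensitive. Let the population responses be $L$-Lipschitz self-mappings of the Euclidean unit ball, and let the residual be the root-mean-square distance between a signal and the conditional mean of the aggregate given that signal. The residual can be driven to zero uniformly in the dimension if and only if $L\le P$, whereas a common signal requires $L\le1$. For fixed $1<L\le P$, the optimal dimension-independent residual after $T$ rounds is $(\pi/2+o(1))(1-1/L)/\ln T$. An explicit distributed algorithm attains it, and the matching lower bound covers all randomized protocols. When the costs are Lipschitz and affinely coupled to the aggregate, the algorithm implements an approximate correlated equilibrium in large populations.**

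***Index Terms*—Aggregative games, calibration, correlated equilibrium, mean-field control, multipopulation, oracle complexity.**

## I. Introduction

Mean-field control coordinates many selfish agents through a narrow interface. A coordinator announces a forecast of the aggregate behavior, the agents best respond, and the coordinator measures the resulting aggregate. It never needs their costs or constraints, which makes the approach attractive in applications such as electric vehicle charging [1], [2].

The literature relevant to this interface falls into two groups. The first proves convergence under structural conditions, typically nonexpansiveness or pseudocontractivity of the best responses [2], [3]. Gradient and proximal methods similarly rely on monotonicity [4], [5]. The second group describes what happens without such conditions. Approximating a fixed point of an expansive mapping takes exponentially many evaluations in the dimension [6], [7], and dimension-independent guarantees for anchored iterations stop at a positive residual [8], [9], in line with Goebel's theory of minimal displacement [10].

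Kebriaei, Sadati-Savadkoohi, Shokri, and Grammatico [11] introduced a hierarchical architecture for systems in which no single broadcast reaches everyone. The agents form $P$ populations, each of which hears only its own population coordinator (PC). They proved that, for nonexpansive best responses, the PCs reach consensus on a fixed point, which yields an $\varepsilon$-Nash equilibrium. Thus several PCs can emulate a central one.

In this article, we determine which games this architecture can bring to equilibrium, in terms of the sensitivity of the responses, and how quickly. It turns out to be strictly more powerful than a central broadcast. Since a population does not hear the other signals, the PCs can act as a correlation device in the sense of Aumann [12]. Their signals need not agree. Each only has to equal the expected aggregate *conditional on that signal*.

We measure the violation of this condition by a residual, which reduces to the fixed-point residual for a common deterministic signal. Let $\mathcal R_T(P,L)$ be the smallest residual that can be guaranteed in $T$ rounds, in every dimension, for $P\ge2$ equally weighted populations whose responses are $L$-Lipschitz self-mappings of the unit ball. Our contributions are as follows.

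1) We prove that $\mathcal R_T(P,L)\to0$ if and only if $L\le P$. For $L>P$, the limit is of order $1/P-1/L$, and for arbitrary, even discontinuous, responses it equals $1/P$. With a common signal, the worst-case residual stays at least of order $1-1/L$ (Theorems 1 and 2).

2) For fixed $1<L\le P$, we find the exact asymptotics
$$\lim_{T\to\infty}\mathcal R_T(P,L)\,\ln T=\frac\pi2\Big(1-\frac1L\Big).$$
The upper bound holds on the networks of [11]. The lower bound holds even for randomized PCs that pool all their information (Theorem 3).

3) For Lipschitz costs that are affinely coupled to the aggregate, we convert the residual into a correlated equilibrium gap. Under an additional Lipschitz condition, the conversion is sharp up to the weight of a single agent (Theorem 4).

The link between calibrated forecasts and correlated equilibria is due to Foster and Vohra [13]. High-dimensional correlated equilibria with individual recommendations can be computed by swap-regret minimization [14], [15], and hardness results for concave games appear in [16]. Closest to our algorithm is the work of Fishelson and Mohri [17], who obtain online calibration error $O(1/\ln T)$ from harmonic weights and the discrete Hilbert transform. We borrow that idea, and the order of our upper bound comes from it. The optimal online error on the Euclidean ball is asymptotically $\pi/\ln T$ [18]. Online lower bounds do not apply here, because our data come from fixed Lipschitz mappings and the final signals are chosen after all observations. Indeed, our optimal constant is less than half the online one. To our knowledge, the threshold $L\le P$, the exact constant, and the construction proving its optimality are new.

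Section II formulates the problem and Section III presents the algorithm. Section IV proves the upper and lower bounds and the equilibrium guarantee. Section V applies them to vehicle charging.

*Notation:* $\mathbb B$ and $\mathbb B_H$ are the closed unit balls of $\mathbb R^n$ and of a real Hilbert space $H$, and $\Pi$ is the projection onto the unit ball. We write $(a)_+=\max\{a,0\}$ and $\mathrm i=\sqrt{-1}$. All mappings are Borel measurable.

## II. Multipopulation Aggregative Game Setup

There are $P\ge2$ populations, indexed by $\mathcal P$, with agent sets $\mathcal I_p$ and $I$ agents in total. Agent $i\in\mathcal I_p$ chooses $u_{p,i}$ in a compact set $\mathcal U_{p,i}$ and has a continuous cost $J_{p,i}(u_{p,i},\sigma(\boldsymbol u))$, where
$$\sigma(\boldsymbol u)=\frac1P\sum_{p\in\mathcal P}\sum_{i\in\mathcal I_p}\delta_{p,i}\,\phi_{p,i}(u_{p,i}),\qquad \delta_{p,i}\ge0,\quad\sum_{i\in\mathcal I_p}\delta_{p,i}=1. \tag{1}$$
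The contributions $\phi_{p,i}:\mathcal U_{p,i}\to\mathbb B$ are continuous and may be nonlinear, as in [19]. After scaling, the aggregate in [11] is the case $\phi_{p,i}(u)=u$. The largest weight of a single agent is $\bar\delta:=\max_{p,i}\delta_{p,i}/P$, which is $O(1/I)$ under [11, Assumptions 5 and 6].

Given a signal $z\in\mathbb B$, an agent plays a fixed selection $u^{\rm br}_{p,i}(z)\in\arg\min_uJ_{p,i}(u,z)$. The response of population $p$ is
$$\Lambda_p(z):=\sum_{i\in\mathcal I_p}\delta_{p,i}\,\phi_{p,i}\big(u^{\rm br}_{p,i}(z)\big)\in\mathbb B. \tag{2}$$

*Definition 1 (Multipopulation $\varepsilon$-correlated equilibrium):* Let $Z=(Z_p)_{p\in\mathcal P}$ be random signals in $\mathbb B$, and let $u_{p,i}=u^{\rm br}_{p,i}(Z_p)$. Then $Z$ implements an $\varepsilon$-correlated equilibrium if, for every agent and every deviation rule $d:\mathbb B\to\mathcal U_{p,i}$,
$$\mathbb E\,J_{p,i}\big(u_{p,i},\sigma(\boldsymbol u)\big)\le\varepsilon+\mathbb E\,J_{p,i}\big(d(Z_p),\sigma(\boldsymbol u')\big),$$
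where $\boldsymbol u'$ is $\boldsymbol u$ with $u_{p,i}$ replaced by $d(Z_p)$. □

For deterministic signals, this is the $\varepsilon$-Nash equilibrium of [11]. We define the *residual* of $Z$ by
$$\mathcal R(Z):=\max_{p\in\mathcal P}\Big(\mathbb E\,\big\|\mathbb E[\sigma\mid Z_p]-Z_p\big\|^2\Big)^{1/2},\qquad\sigma=\frac1P\sum_{p\in\mathcal P}\Lambda_p(Z_p). \tag{3}$$

*Definition 2 (Protocol):* In each of $T$ rounds, every PC $p$ broadcasts some $z\in\mathbb B$ to its population, observes $\Lambda_p(z)$, and exchanges messages with its neighbors. Afterward, it announces a final signal $Z_p\in\mathbb B$. The PCs may share a random seed that is hidden from the agents. □

As in [11], the agents report their true best responses during these rounds. The seed can be drawn by one PC and relayed to the others.

*Assumption 1:* The weight matrices $W^k$ of the directed communication graphs are doubly stochastic. Their diagonals are positive, and their nonzero entries are bounded away from zero. For some $K_0$, the union of any $K_0$ consecutive graphs is strongly connected. □

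*Assumption 2:* Every $\Lambda_p$ is $L$-Lipschitz, where $L\in[1,\infty]$. The value $L=\infty$ means that no regularity is imposed. □

The PCs know $n$, $P$, $L$, and the network constants. We define $\mathcal R_T(P,L)$ as the infimum, over $T$-round protocols, of the supremum of $\mathcal R(Z)$ over all dimensions, networks, and responses satisfying these assumptions with the given constants.

## III. Hierarchical Equilibrium Seeking: Mean-Field Control and Disagreement

### A. A Lottery Over Past Signals

Each PC builds a list of signals $z_p^1,\dots,z_p^N$, and a lottery selects one signal from each list. Fix an integer $M\ge3$ and set
$$q=\lceil\ln M\rceil,\qquad N=Mq^4,\qquad\alpha_j=\frac2{j^3-j},\qquad h=\sum_{j=q}^{M-1}j^2\alpha_j.$$
Let
$$\theta=\min\Big\{1,\frac{1-1/L}{1-1/P}\Big\},\qquad\nu=\min\Big\{\frac\theta P,\frac1L\Big\}.$$
Considering $L\le P$ and $L>P$ separately gives
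$$1-\theta+\nu=\frac1L,\qquad\frac\theta P-\nu=\Big(\frac1P-\frac1L\Big)_+,\qquad\theta\Big(1-\frac1P\Big)=1-\frac1{\min\{L,P\}}. \tag{4}$$

The lottery has two steps.

1) With probability $1-\theta$, set all offsets $d_p$ to zero. Otherwise, draw $j\in\{q,\dots,M-1\}$ with probability $j^2\alpha_j/h$, and draw $d_1,\dots,d_P$ independently and uniformly from $\{1,\dots,j\}$.
2) Draw an independent uniform $t_0\in\{1,\dots,N\}$. PC $p$ selects the index $\tau_p\in\{1,\dots,N\}$ congruent to $t_0+d_p$ modulo $N$.

For $p'\ne p$, we have
$$\Pr(d_{p'}-d_p=m)=(1-\theta)\mathbb 1_{\{m=0\}}+\theta\kappa_m,\qquad\kappa_m:=\frac1h\sum_{j=q}^{M-1}\alpha_j\,(j-|m|)_+. \tag{5}$$
The weights $\kappa_m$ are symmetric and sum to one. They behave like $1/(2|m|\ln M)$ for $q\ll|m|\ll M$.

### B. Harmonic Forecasts and Consensus Protocol

Under the lottery, a signal from stage $t$ meets responses from earlier and later stages. The PC replaces the later ones, which are still unknown, by their mirror images in the past. The responses from stage $t$ itself are treated by a fixed-point iteration. They receive total weight $1/L$, so this inner problem is nonexpansive.

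Consensus is used to estimate the average response. By [20, Prop. 1], Assumption 1 yields $c\ge1$ and $\beta\in(0,1)$ such that
$$\sum_{p'\in\mathcal P}\Big|[W^{k+C-1}\cdots W^k]_{p,p'}-\frac1P\Big|\le c\beta^C\quad\text{for all }p,k,C. \tag{6}$$
Set $\gamma=q^{-2}$ and $S=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$, and let $C$ be the least integer with $c\beta^C\le\gamma^2$.

---

**Algorithm 1** Multipopulation $\varepsilon$-Correlated Equilibrium Seeking.

**Stage** $t=1,\dots,N$**:** each PC $p$ performs the following steps.

1. *Forecast:* Set $f_p^t\leftarrow\sum_{m=1}^{t-1}2\kappa_m\hat y_p^{\,t-m}$ and $x_p^0\leftarrow0$.
2. For $r=0,\dots,S$:
   - *Response:* Broadcast $x_p^r$ and observe $v_p\leftarrow\Lambda_p(x_p^r)$.
   - *Communication:* Apply $C$ consensus steps to $(v_p)_{p\in\mathcal P}$, obtaining $\hat v_p$.
   - *Update:* Set $x_p^{r+1}\leftarrow(1-\gamma)\big[(1-\theta)\hat v_p+\nu v_p+\theta f_p^t\big]$.
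3. *Storage:* Set $z_p^t\leftarrow x_p^S$ and $\hat y_p^{\,t}\leftarrow\hat v_p-v_p/P$.

**Output:** Run the lottery and announce $Z_p\leftarrow z_p^{\tau_p}$.

---

For fixed network constants, the algorithm uses
$$N(S+1)C=M(\ln M)^{O(1)} \tag{7}$$
rounds, independently of $n$ and $I$. Everything before the lottery is deterministic. Hence an agent who knows the game and remembers all earlier broadcasts learns nothing about the draw beyond $Z_p$.

## IV. Convergence Analysis

We first bound the residual of Algorithm 1. We then show that disagreement and the condition $L\le P$ are both necessary, and that the rate and its leading constant are optimal. Finally, we pass from residuals to equilibria.

### A. Residual of the Local Mean-Field Terms

Write $v_p^t=\Lambda_p(z_p^t)$, $\bar v^t=\frac1P\sum_pv_p^t$, and $y_p^t=\bar v^t-v_p^t/P$. Thus $y_p^t$ is the contribution of the other populations, and $\|y_p^t\|\le1-1/P$.

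*Lemma 1:* Under Assumptions 1 and 2, all signals of Algorithm 1 lie in $\mathbb B$, and
$$\Big\|z_p^t-(1-\theta)\bar v^t-\nu v_p^t-\theta\sum_{m=1}^{t-1}2\kappa_my_p^{t-m}\Big\|\le5\gamma.\qquad\square$$

*Proof:* By (6), each $\hat v_p$ is within $\gamma^2$ of the exact average. Hence $\|\hat y_p^{\,t}-y_p^t\|\le\gamma^2$ and $\|f_p^t\|\le1-1/P+\gamma^2$. Since $\|\hat v_p\|\le1$ and $\nu\le\theta/P$, the bracket in the update has norm at most $1+\gamma^2$. The first claim follows from $(1-\gamma)(1+\gamma^2)\le1$.

Fix $t$, equip $(\mathbb R^n)^P$ with the norm $\max_p\|x_p\|$, and define
$$\Gamma(x)_p=\frac{1-\theta}P\sum_{p'}\Lambda_{p'}(x_{p'})+\nu\Lambda_p(x_p)+\theta f_p^t.$$
By (4), $\Gamma$ is nonexpansive on $\mathbb B^P$; for $L=\infty$, it is constant. Also, $\|\Gamma(x)\|\le1+\gamma^2$ and $\|x^{r+1}-(1-\gamma)\Gamma(x^r)\|\le\gamma^2$. Therefore,
$$\|x^{r+1}-x^r\|\le(1-\gamma)\|x^r-x^{r-1}\|+2\gamma^2,$$
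which gives $\|x^{S+1}-x^S\|\le(1-\gamma)^S+2\gamma\le3\gamma$. Thus
$$\|x^S-\Gamma(x^S)\|\le3\gamma+\gamma(1+\gamma^2)+\gamma^2.$$
Replacing $\hat y$ by $y$ in $f_p^t$ adds at most $\gamma^2$. The total is at most $5\gamma$ because $\gamma\le1/4$. ■

The next lemma bounds the error caused by replacing the future with the past. It adapts the Hilbert transform argument of [17] to the symmetric kernel (5).

*Lemma 2:* Let $y^1,\dots,y^N\in\mathbb B$ be extended $N$-periodically. Then
$$\Bigg(\frac1N\sum_{t=1}^N\Big\|\sum_{m\in\mathbb Z}\kappa_my^{t+m}-\sum_{m=1}^{t-1}2\kappa_my^{t-m}\Big\|^2\Bigg)^{1/2}\le\epsilon_M:=\frac{\pi+3/q}{2\ln(M/q)}+\frac1{q^2}.\qquad\square$$

*Proof:* The vector inside the norm equals
$$\Big[\kappa_0y^t+\sum_{m\ge1}\kappa_m(y^{t+m}-y^{t-m})\Big]+\sum_{m\ge t}2\kappa_my^{t-m}.$$
The last sum has norm at most one and vanishes for $t\ge M$. It contributes at most $\sqrt{M/N}=q^{-2}$.

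The bracket is a cyclic convolution with symbol $\kappa_0+2\mathrm i\sum_{m\ge1}\kappa_m\sin m\omega$. For $0<\omega\le\pi$,
$$\sum_{m=1}^j(j-m)\sin m\omega=\frac{j\sin\omega-\sin j\omega}{4\sin^2(\omega/2)}\ge0.$$
Moreover, for $1\le m\le M$,
$$\frac1m-\frac1M=\sum_{j=2}^{M-1}\alpha_j(j-m)_++\frac{M-m}{M(M-1)},$$
since the two sides have the same second differences and agree at $m=M-1,M$. Consequently,
$$0\le h\sum_{m\ge1}\kappa_m\sin m\omega\le\sum_{m=1}^M\Big(1-\frac mM\Big)\frac{\sin m\omega}m\le\frac\pi2.$$
The last inequality holds because the sum is a Fejér mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$.

Finally, $h\kappa_0\le\sum_{j\ge q}2/(j^2-1)\le3/q$ and $h\ge2\ln(M/q)$. The symbol therefore has modulus at most $(\pi+3/q)/(2\ln(M/q))$ at every frequency. Parseval's identity completes the proof. ■

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathcal R(Z)\le\Big(\frac1P-\frac1L\Big)_++\Big(1-\frac1{\min\{L,P\}}\Big)\epsilon_M+\frac5{q^2}. \tag{8}$$
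In particular, as $T\to\infty$,
$$\mathcal R_T(P,L)\le\Big(\frac1P-\frac1L\Big)_++\frac{\frac\pi2\big(1-1/\min\{L,P\}\big)+o(1)}{\ln T}. \tag{9}$$
□

*Proof:* The index $\tau_p$ is uniform and independent of $(d_1,\dots,d_P)$. By (5),
$$\mathbb E[\sigma\mid\tau_p=t]=(1-\theta)\bar v^t+\frac\theta Pv_p^t+\theta\sum_{m\in\mathbb Z}\kappa_my_p^{t+m},$$
with indices modulo $N$. By Lemma 1, the vector $\mathbb E[\sigma\mid\tau_p=t]-z_p^t$ is within $5\gamma$ of
$$\Big(\frac\theta P-\nu\Big)v_p^t+\theta\Big[\sum_{m\in\mathbb Z}\kappa_my_p^{t+m}-\sum_{m=1}^{t-1}2\kappa_my_p^{t-m}\Big].$$
Apply Lemma 2 to $y_p^t/(1-1/P)$ and use (4). This bounds the root mean square over $t$ by the right-hand side of (8). Since $Z_p$ is a function of $\tau_p$, Jensen's inequality gives the same bound when we condition on $Z_p$.

For (9), take the largest $M$ that fits in $T$ rounds. By (7), $\ln M\sim\ln T$. ■

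### B. Necessity of Disagreement and of the Condition $L\le P$

In all lower bounds, the PCs may pool their observations instantly. We need a lemma that confines a protocol to the directions it has discovered. It uses the standard random embedding technique of oracle complexity; see, e.g., [21].

*Lemma 3:* Let $F:\mathbb B_H\to\mathbb B_H$ be $L$-Lipschitz, with $L<\infty$. Let $H_0\subset H_1\subset\cdots$ be linear subspaces of $H$, not necessarily closed, such that
$$F(\mathbb B_H\cap H_k)\subset H_{k+1}\quad\text{for all }k. \tag{10}$$
For every $T$-round protocol and every $\delta>0$, there are a dimension $n$, an $L$-Lipschitz $\Lambda:\mathbb B\to\mathbb B$, a linear $A:\mathbb R^n\to H$ with $\|A\|\le1$, and a continuous $\xi:\mathbb B\to\mathbb B_H\cap H_T$ with the following property. When all populations have response $\Lambda$,
$$\sum_{p\in\mathcal P}\mathbb E\Big[\|AZ_p-\xi(Z_p)\|+\|A\Lambda(Z_p)-F(\xi(Z_p))\|\Big]\le\delta. \tag{11}$$
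□

*Proof:* Fix $\tau>0$ and let $V_0=\{0\}$. Given a finite-dimensional $V_k\subset H_k$, choose a finite $\tau$-net inside the compact set $F(\mathbb B_H\cap V_k)$. Let $V_{k+1}\subset H_{k+1}$ be spanned by $V_k$ and this net. Put $V=V_{T+1}$ and $d=\dim V$, and let $\Pi_k$ be the orthogonal projection onto $V_k$.

Define the block soft-thresholding
$$\Theta x=\sum_{j=1}^{T+1}\big(1-\tau/\|x_j\|\big)_+x_j,\qquad x_j=(\Pi_j-\Pi_{j-1})x.$$
It is nonexpansive, fixes zero, and satisfies $\|\Theta x-\Pi_{T+1}x\|\le\tau\sqrt{T+1}$. If $\operatorname{dist}(x,V_k)\le\tau$, then $\Theta x=\Theta\Pi_kx\in V_k$.

Let $U:V\to\mathbb R^n$ be a uniformly random linear isometry. Set $A=U^*$ and
$$\Lambda(z)=U\Theta F(\Theta Az),\qquad\xi(z)=\Theta\Pi_TAz.$$
Then $\Lambda$ is an $L$-Lipschitz self-mapping of $\mathbb B$.

Consider an auxiliary run with the same seed, in which a signal $z$ in round $k$ is answered by $U\Theta F(\Theta\Pi_{k-1}Az)$. This answer depends only on $z$ and $U|_{V_k}$. Count the final signals as round $T+1$. By induction, the signals of round $k$ depend only on the seed and $U|_{V_{k-1}}$.

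Conditional on these data, $U$ maps each unit vector of $V$ orthogonal to $V_{k-1}$ to a uniform unit vector in a subspace of dimension at least $n-d$. Each signal $z$ of round $k$ therefore satisfies
$$\mathbb E\operatorname{dist}(Az,V_{k-1})^2\le\frac d{n-d}.$$
For large $n$, Markov's inequality and a union bound show that all $P(T+1)$ such distances are at most $\tau$ with probability at least $1-\tau$.

On this event, the auxiliary and true runs coincide, $\xi(Z_p)=\Theta AZ_p$, and $A\Lambda(Z_p)=\Theta F(\xi(Z_p))$. The two norms in (11) are then at most $\tau\sqrt{T+1}$ and $\tau+\tau\sqrt{T+1}$. Off the event, each is at most two. Thus the left-hand side of (11), averaged over $U$, is at most $P\tau(5+2\sqrt{T+1})$. Choose $\tau$ small and fix a suitable $U$. ■

Following [10], let $\psi(k)$ be the supremum of $\inf_x\|F(x)-x\|$ over all $k$-Lipschitz self-mappings $F$ of the unit ball of $\ell^2$. We use the classical facts
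$$\psi(k)\ge c_0(1-1/k)\quad(k\ge1),\qquad\lim_{k\to\infty}\psi(k)=1, \tag{12}$$
where $c_0>0$ is universal.

For completeness, both follow from the existence of a Lipschitz retraction $R$ of that ball onto its sphere [22]. For $0<s<1$, the mapping $F_s(x)=-R(\Pi(x/s))$ is Lipschitz and moves every point by at least $1-s$. Evaluation at zero shows that $\psi\le1$, which gives the limit. If $F_{1/2}$ is $k_0$-Lipschitz with $k_0\ge1$, put $t=(1-1/k)/k_0$. Then $(1-t)\mathrm{Id}+tF_{1/2}$ is $k$-Lipschitz and moves every point by at least $t/2$.

*Theorem 2:* Let $T\ge1$ and $1<L<\infty$.

1) If a $T$-round protocol always returns signals with $\max_p\|Z_p-Z_1\|\le\Delta$, then its worst-case residual over all dimensions and $L$-Lipschitz responses is at least $\psi(L)-L\Delta$.
2) If $L>P$, then $\mathcal R_T(P,L)\ge\psi(L/P)/P\ge c_0(1/P-1/L)$.

Consequently, $\mathcal R_T(P,L)\to0$ if and only if $L\le P$, and $\mathcal R_T(P,\infty)\to1/P$. □

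*Proof:* Apply Lemma 3 with $H_k=H=\ell^2$. For every protocol, $k>1$, and $\delta>0$, it gives a $k$-Lipschitz $\Lambda$ such that
$$\mathbb E\|\Lambda(Z_1)-Z_1\|\ge\mathbb E\|A\Lambda(Z_1)-AZ_1\|\ge\psi(k)-\delta. \tag{13}$$
For 1), take $k=L$ and observe that $\|\sigma-\Lambda(Z_1)\|\le L\Delta$.

For 2), given an $(L/P)$-Lipschitz $\Lambda$, let $\Lambda_1(z)=\Lambda(\Pi(Pz))$ and $\Lambda_p=0$ for $p\ne1$. These responses are $L$-Lipschitz. A protocol for this game can be simulated with $T$ evaluations of $\Lambda$, and the simulation can return $X=\Pi(PZ_1)$. The aggregate $\sigma=\Lambda(X)/P$ is a function of $Z_1$. Since $\Pi$ is nonexpansive and fixes $\Lambda(X)$,
$$\mathcal R(Z)\ge\tfrac1P\,\mathbb E\|\Lambda(X)-PZ_1\|\ge\tfrac1P\,\mathbb E\|\Lambda(X)-X\|.$$
Now apply (13) to the simulation. The final assertions follow from (9), (12), and the monotonicity of $\mathcal R_T(P,L)$ in $L$. ■

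### C. The Exact Optimal Rate

We now construct a mapping together with a certificate that excludes small residuals for all signals reachable in $T$ rounds.

The intuition comes from Bode's gain–phase relation. The variable $x$ below is a logarithmic frequency, and $T$ rounds resolve an interval of length about $\ln T$. The mapping amplifies and saturates each frequency band. For causal signals, a change of gain forces a phase shift, which the certificate measures. The proof does not rely on this interpretation.

*Lemma 4:* Let $1<L<\infty$ and $\mu<\frac\pi2(1-1/L)$. For all sufficiently large $T$, there are a Hilbert space $H$, an $L$-Lipschitz $F:\mathbb B_H\to\mathbb B_H$, increasing subspaces $H_k$ satisfying (10), and a continuous $\Omega:H\times H\to\mathbb R$, affine in each argument, such that:

1) $\Omega(v,v)=0$ for all $v$;
2) $\Omega(\cdot,v)$ is $1$-Lipschitz for all $v\in\mathbb B_H$;
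3) $\Omega(z,F(z))\ge\mu/\ln T$ for all $z\in\mathbb B_H\cap H_T$. □

*Proof:* Choose $L_0\in(1,L)$ and $\eta\in(0,1/4]$ such that
$$(1+13\eta)L_0\le L,\qquad5\eta L_0<1,\qquad\frac\pi2\Big(1-\frac1{L_0}\Big)\Big(\frac{1-5\eta L_0}{1+9\eta}\Big)^2>\mu. \tag{14}$$
These constants stay fixed as $T\to\infty$. Put
$$G=\lceil\sqrt{\ln T}\,\rceil,\qquad D=\ln(T+1)+3G,\qquad\rho=\frac{1+9\eta}{1-5\eta L_0}\sqrt D.$$
Let $H=L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. For a function $f$ on the strip $\Sigma=\{\zeta:|\operatorname{Im}\zeta|\le\pi/2\}$, write $f^+(x)=f(x+\mathrm i\pi/2)$. Integrals without limits are over $\mathbb R$.

*Step 1: An averaging kernel.* Define
$$\chi(\zeta)=\frac1{1+e^{\eta\zeta}},\qquad K(\zeta)=-\chi'(\zeta)=\frac\eta4\operatorname{sech}^2\frac{\eta\zeta}2,$$
$$w(x)=-\frac2\pi\operatorname{Im}\chi^+(x)=\frac2\pi\int_0^{\pi/2}\operatorname{Re}K(x+\mathrm is)\,ds.$$
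On $\Sigma$, we have $|\chi(\zeta)|\le\min\{1,e^{-\eta\operatorname{Re}\zeta}\}$ and $|K'/K|=\eta|\tanh(\eta\zeta/2)|\le\eta$. Hence
$$|K(x+\mathrm is)-K(x)|\le(e^{\eta\pi/2}-1)K(x)\le2\eta K(x)\qquad(|s|\le\pi/2).$$
It follows that
$$0<w(x)\le\min\{\eta/2,\;2\eta e^{-\eta|x|}\},\qquad|K^+|\le(1+8\eta)w. \tag{15}$$
The function $w$ is even. Since $K$ integrates to one along every horizontal line in $\Sigma$, and $\chi(\zeta)+\chi(-\zeta)=1$, we also have
$$\int w=1,\qquad\int w\operatorname{Re}\chi^+=\frac12,\qquad\operatorname{Im}K^+=\frac\pi2w'. \tag{16}$$

*Step 2: The mapping.* Let $\Phi(a)=\int_0^a\min\{L_0,u^{-1/2}\}\,du$. It equals $L_0a$ for $a\le L_0^{-2}$ and $2\sqrt a-1/L_0$ otherwise. Thus
$$2\sqrt a-1/L_0\le\Phi(a)\le L_0a\qquad(a\ge0). \tag{17}$$
For $z\in H$, set $\tilde z=z+\chi^+$ and define
$$a_z(t)=\int w(x-t)|\tilde z(x)|^2dx,\qquad s_z(\zeta)=\int_0^DK(\zeta-t)\,\Phi'(a_z(t))\,dt,$$
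$$r(\zeta)=-\eta L_0\sum_{j=-G}^G\frac1{\sinh(\zeta-D-j)},\qquad\mathcal F(z)=(s_z^++r^+)\,\tilde z.$$

To bound $\mathcal F$, put $\tilde z_t(x)=\sqrt{w(x-t)}\,\tilde z(x)$. Then $\tilde z_t\in H$, $\|\tilde z_t\|^2=a_z(t)$, and $\Phi'(a_z(t))\tilde z_t=\Pi(L_0\tilde z_t)$. Therefore,
$$(s_z^+\tilde z)(x)=\int_0^D\frac{K^+(x-t)}{\sqrt{w(x-t)}}\;\Pi(L_0\tilde z_t)(x)\,dt.$$
This is a composition of three mappings.

- The affine mapping $z\mapsto(\tilde z_t)_t$ from $H$ to $L^2([0,D];H)$ is nonexpansive, because $\int w=1$.
- Applying $\Pi(L_0\,\cdot)$ for each $t$ is $L_0$-Lipschitz and produces an element of norm at most $\sqrt D$.
- The final integration is linear with norm at most $1+8\eta$, by Cauchy–Schwarz and $\int|K^+|^2/w\le(1+8\eta)^2$.

Next,
$$r^+(x)=\mathrm i\,\eta L_0\sum_{j=-G}^G\operatorname{sech}(x-D-j). \tag{18}$$
The sum is at most $1+\pi$ and has integral $(2G+1)\pi$. Hence $|r^+|\le5\eta L_0$ and $\|r^+\chi^+\|=O(\sqrt G)$. We conclude that $\mathcal F$ is $(1+13\eta)L_0$-Lipschitz and that
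$$\|\mathcal F(z)\|\le(1+8\eta)\sqrt D+5\eta L_0\|z\|+O(\sqrt G).$$
Since $G=o(D)$, the mapping $\mathcal F$ sends $\rho\mathbb B_H$ into itself for large $T$.

*Step 3: The subspaces.* Let $\mathcal A$ be the real vector space of functions that are analytic near $\Sigma$, real on $\mathbb R$, and $O(e^{-\eta|\operatorname{Re}\zeta|})$ on $\Sigma$. Define
$$b(\zeta)=\prod_{j=-G}^G\tanh\frac{D+j-\zeta}2,\qquad H_k=\big\{f^+/(b^+)^k:f\in\mathcal A\big\}.$$
We have $|b|\le1$ on $\Sigma$ and $|b^+|=1$, so the $H_k$ are increasing subspaces of $H$. The zeros of $b$ cancel all poles of $r$ in $\Sigma$. Thus $br\in\mathcal A$, and also $s_z\in\mathcal A$. If $z=f^+/(b^+)^k$, then
$$(b^+)^{k+1}\mathcal F(z)=\big((bs_z+br)(f+b^k\chi)\big)^+.$$
Hence $\mathcal F(H_k)\subset H_{k+1}$.

We claim that, uniformly over $v\in\rho\mathbb B_H\cap H_{T+1}$,
$$\operatorname{Im}\int v\chi^+=o(1). \tag{19}$$
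Write $(b^+)^{T+1}v=f^+$ with $f\in\mathcal A$. By Cauchy's theorem, $\int(f\chi)^+$ equals the integral of $f\chi$ along the real axis, which is real. Therefore,
$$\Big|\operatorname{Im}\int v\chi^+\Big|\le\rho\,\big\|\chi^+\big(1-(b^+)^{T+1}\big)\big\|.$$
The $j$th factor of $b^+(x)$ has modulus one and differs from one by at most $2e^{x-D-j}$. Thus
$$|1-b^+(x)^{T+1}|\le4(T+1)e^{x-D+G}=4e^{x-2G}.$$
Use this bound for $x\le G$. For $x>G$, use $|1-(b^+)^{T+1}|\le2$ and $|\chi^+(x)|\le e^{-\eta x}$. The resulting estimate is $O(\sqrt D\,e^{-\eta G})=o(1)$, which proves (19).

*Step 4: The certificate.* Define
$$\Omega_0(z,v)=\operatorname{Im}\int v\bar z+\pi\int w\operatorname{Re}(v-z).$$
Let $z\in\rho\mathbb B_H\cap H_T$ and $v=\mathcal F(z)$. Substitute $z=\tilde z-\chi^+$ and use the pointwise identity
$$\operatorname{Im}\big(v\overline{\chi^+}\big)=\operatorname{Im}(v\chi^+)+\pi w\operatorname{Re}v.$$
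This gives
$$\Omega_0(z,v)=\int(\operatorname{Im}s_z^+)|\tilde z|^2+\int(\operatorname{Im}r^+)|\tilde z|^2-\pi\int w\operatorname{Re}z-\operatorname{Im}\int v\chi^+. \tag{20}$$

The function $a_z$ is continuously differentiable, with $a_z'(t)=-\int w'(x-t)|\tilde z(x)|^2dx$. By (16), the first term of (20) is
$$-\frac\pi2\int_0^D\Phi'(a_z(t))\,a_z'(t)\,dt=\frac\pi2\big[\Phi(a_z(0))-\Phi(a_z(D))\big]. \tag{21}$$

By (18), $\operatorname{Im}r^+\ge0$ everywhere. For $|x-D|\le G$, (15) gives
$$\operatorname{Im}r^+(x)\ge\eta L_0\operatorname{sech}\tfrac12\ge\tfrac\pi2L_0\,w(x-D).$$
Since $|\tilde z|^2\le2|z|^2+2$, the region $|x-D|>G$ contributes $O(De^{-\eta G})=o(1)$ to $a_z(D)$. The second term of (20) is thus at least
$$\frac\pi2L_0\,a_z(D)-o(1). \tag{22}$$

By (16) and Cauchy–Schwarz, the third term is
$$\frac\pi2-\pi\int w\operatorname{Re}\tilde z\ge\frac\pi2\Big(1-2\sqrt{a_z(0)}\Big). \tag{23}$$
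The fourth term is $o(1)$ by (19). Adding (21)–(23) and applying both inequalities in (17), we obtain
$$\Omega_0(z,\mathcal F(z))\ge\frac\pi2\Big(1-\frac1{L_0}\Big)-o(1), \tag{24}$$
uniformly over $z\in\rho\mathbb B_H\cap H_T$.

*Step 5: Normalization.* Set
$$F(z)=\frac{\mathcal F(\rho z)}\rho,\qquad\Omega(z,v)=\frac{\Omega_0(\rho z,\rho v)}{\rho(\rho+\pi)}.$$
Property 1) is immediate, and 2) follows from $\|w\|\le1$. Property 3) follows from (14), (24), and $D\sim\ln T$. ■

*Theorem 3:* Let Assumption 1 hold and fix $1<L\le P$. Then
$$\lim_{T\to\infty}\mathcal R_T(P,L)\,\ln T=\frac\pi2\Big(1-\frac1L\Big).$$
Algorithm 1 attains this limit. The lower bound holds even for identical populations and randomized PCs that pool all observations. □

*Proof:* The upper bound is (9). For the lower bound, take $\mu$, $F$, and $\Omega$ as in Lemma 4. Given a protocol and $\delta>0$, take $\Lambda$, $A$, and $\xi$ from Lemma 3. Write
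$$X_p=\xi(Z_p),\qquad Y_p=F(X_p),\qquad\bar Y=\frac1P\sum_pY_p.$$
The gradient $g_p$ of the affine function $\Omega(\cdot,Y_p)$ has norm at most one and depends only on $Z_p$. Since $\frac1P\sum_p\Omega(\bar Y,Y_p)=\Omega(\bar Y,\bar Y)=0$, every realization satisfies
$$\frac\mu{\ln T}\le\frac1P\sum_p\big[\Omega(X_p,Y_p)-\Omega(\bar Y,Y_p)\big]=\frac1P\sum_p\langle g_p,X_p-\bar Y\rangle.$$
Take expectations, and use (11) to replace $X_p$ by $AZ_p$ and $\bar Y$ by $A\sigma$. Conditioning the $p$th term on $Z_p$ gives
$$\frac\mu{\ln T}\le\delta+\frac1P\sum_p\mathbb E\big\langle A^*g_p,\;Z_p-\mathbb E[\sigma\mid Z_p]\big\rangle\le\delta+\mathcal R(Z).$$
Since the protocol and $\delta$ are arbitrary, $\mathcal R_T(P,L)\ge\mu/\ln T$ for all large $T$. This holds for every $\mu<\frac\pi2(1-1/L)$. ■

*Remark 1:* The dimension in Theorems 2 and 3 grows with $T$, as it must. In a fixed dimension, exhaustive search approximates a fixed point of a Lipschitz self-mapping, at a cost exponential in $n$. Theorem 3 says that a dimension-independent residual $\epsilon$ takes $\exp\big((\frac\pi2(1-1/L)+o(1))/\epsilon\big)$ rounds. High accuracy is therefore expensive for every protocol. □

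### D. Multipopulation $\varepsilon$-Correlated Equilibrium Analysis

The preceding results concern only the mappings $\Lambda_p$. To turn a small residual into incentives, we need the optimal decision under uncertainty to depend only on the mean of the aggregate.

*Assumption 3:* Each cost has the form
$$J_{p,i}(u,s)=f_{p,i}(u)+\langle g_{p,i}(u),s\rangle+h_{p,i}(s)$$
and is $\ell$-Lipschitz in $s\in\mathbb B$. □

This covers the quadratic games of [2] and the charging game of [11]. It requires neither convexity nor monotonicity, but it excludes the general nonlinear coupling allowed in [11].

*Theorem 4:* Let Assumption 3 hold, and let $Z$ be any random signals in $\mathbb B$.

1) $Z$ implements an $\varepsilon$-correlated equilibrium with $\varepsilon=2\ell\,\mathcal R(Z)+2\ell\bar\delta$.
2) If every $g_{p,i}\circ u^{\rm br}_{p,i}$ is $\ell'$-Lipschitz, one may take $\varepsilon=\frac{\ell'}2\mathcal R(Z)^2+2\ell\bar\delta$.
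3) For any continuous $\Lambda_p:\mathbb B\to\mathbb B$ and any weights $\delta_{p,i}$, there is a game with these responses, $\ell=4$, and $\ell'=2$, in which $Z$ implements an $\varepsilon$-correlated equilibrium only if $\varepsilon\ge\mathcal R(Z)^2-8\bar\delta$. □

*Proof:* Fix an agent and omit its indices. A deviation moves the aggregate by at most $2\bar\delta$. Up to an error of $2\ell\bar\delta$, its expected gain is therefore $\mathbb E\,\Delta(\sigma)$, where
$$\Delta(s)=J(u^{\rm br}(Z_p),s)-J(d(Z_p),s).$$
This function is affine in $s$, with coefficients determined by $Z_p$. Hence $\mathbb E\,\Delta(\sigma)=\mathbb E\,\Delta(\bar s)$, where $\bar s=\mathbb E[\sigma\mid Z_p]$. Claim 1) follows because $\Delta(Z_p)\le0$ and $\Delta$ is $2\ell$-Lipschitz.

For 2), the function $V(s)=\min_u\{f(u)+\langle g(u),s\rangle\}$ is concave, with supergradient $g(u^{\rm br}(s))$. Integrating this Lipschitz supergradient along the segment from $Z_p$ to $\bar s$ gives
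$$\Delta(\bar s)\le V(Z_p)+\langle g(u^{\rm br}(Z_p)),\bar s-Z_p\rangle-V(\bar s)\le\frac{\ell'}2\|\bar s-Z_p\|^2.$$

For 3), take $\mathcal U_{p,i}=\mathbb B$, $\phi_{p,i}=\Lambda_p$, and $J_{p,i}(u,s)=\|u-s\|^2$. Then $u^{\rm br}_{p,i}(z)=z$, and the deviation $d(Z_p)=\bar s$ gives $\Delta(\bar s)=\|Z_p-\bar s\|^2$. Apply it in a population that attains the maximum in (3). ■

*Remark 2:* Consider the games of Section II under Assumptions 1–3, with fixed $\ell\ge4$, in the large-population limit $\bar\delta\to0$. By Theorems 1, 2, and 4, every accuracy $\varepsilon>0$ is achievable in a dimension-independent number of rounds if and only if $L\le P$. For $1<L\le P$ and the subclass with $\ell'=2$, the optimal equilibrium gap is
$$\Big(\frac{\pi^2}4+o(1)\Big)\frac{(1-1/L)^2}{(\ln T)^2}.$$
These equilibrium lower bounds use nonlinear contributions $\phi_{p,i}$. The residual lower bounds also hold with the linear aggregate of [11], since $\Lambda_p$ is the best response for the cost $\|u-\Lambda_p(s)\|^2$ on $\mathbb B$. □

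## V. Illustrative Example: Charging Electric Vehicles Under Heterogeneous Tariffs

We evaluate the guarantee analytically for a variant of the parking-lot problem in [11]. There are $I$ equally weighted vehicles in $P\ge2$ lots of equal size. Each chooses a charging profile over $n$ time slots from a compact convex set, scaled to lie in $\mathbb B$. With $\sigma$ the average profile, its cost is
$$J_{p,i}(u,\sigma)=C_{p,i}(u)+(Q_{p,i}\sigma+b_{p,i})^\top u.$$
The battery cost $C_{p,i}$ is continuous and $m$-strongly convex. The tariff matrices satisfy $\|Q_{p,i}\|\le a$ and are otherwise arbitrary. They may describe quantity discounts, price coupling between time slots, or different contracts, so the game need not be monotone or have a potential.

Strong convexity makes every best response $(a/m)$-Lipschitz. This guarantees the nonexpansiveness assumed in [11] when $a\le m$. Algorithm 1 also covers the whole range
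$$m<a\le Pm.$$
There, Theorems 1 and 4 apply with $L=a/m$, $\ell=a$, $\ell'=a^2/m$, and $\bar\delta=1/I$. After $T$ rounds on a network satisfying Assumption 1, the PCs implement an $\varepsilon$-correlated equilibrium with
$$\varepsilon\le\Big(\frac{\pi^2}8+o(1)\Big)\frac{(a-m)^2}{m\,(\ln T)^2}+\frac{2a}I,$$
uniformly in the number of time slots. When the grouping can be chosen, any division of the fleet into $P\ge a/m$ equal groups that cannot hear one another's signals gives this guarantee.

## References

[1] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 1, pp. 67–78, 2013.

[2] S. Grammatico, F. Parise, M. Colombino, and J. Lygeros, "Decentralized convergence to Nash equilibria in constrained deterministic mean field control," *IEEE Trans. Autom. Control*, vol. 61, no. 11, pp. 3315–3329, 2016.

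[3] F. Parise, S. Grammatico, B. Gentile, and J. Lygeros, "Distributed convergence to Nash equilibria in network and average aggregative games," *Automatica*, vol. 117, Art. no. 108959, 2020.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, no. 3, pp. 680–704, 2016.

[5] G. Belgioioso and S. Grammatico, "Semi-decentralized generalized Nash equilibrium seeking in monotone aggregative games," arXiv:2003.04031, 2020.

[6] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, no. 4, pp. 379–416, 1989.

[7] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis, "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method," arXiv:2501.10884v2, 2026.

[8] J. Diakonikolas, "Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion," arXiv:2506.17698, 2025.

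[9] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996, 2026.

[10] K. Goebel, "On the minimal displacement of points under Lipschitzian mappings," *Pacific J. Math.*, vol. 45, pp. 151–163, 1973.

[11] H. Kebriaei, S. J. Sadati-Savadkoohi, M. Shokri, and S. Grammatico, "Multipopulation aggregative games: Equilibrium seeking via mean-field control and consensus," *IEEE Trans. Autom. Control*, vol. 66, no. 12, 2021, doi: 10.1109/TAC.2021.3057063.

[12] R. J. Aumann, "Subjectivity and correlation in randomized strategies," *J. Math. Econ.*, vol. 1, no. 1, pp. 67–96, 1974.

[13] D. P. Foster and R. V. Vohra, "Calibrated learning and correlated equilibrium," *Games Econ. Behav.*, vol. 21, pp. 40–55, 1997.

[14] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," in *Proc. ACM Symp. Theory Comput.*, 2024.

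[15] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," in *Proc. ACM Symp. Theory Comput.*, 2024.

[16] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang, "On the complexity of correlated equilibria beyond normal-form games," arXiv:2605.17665, 2026.

[17] M. Fishelson and M. Mohri, "High-dimensional online calibration from harmonic weights," arXiv:2610.07740, 2026.

[18] "Sharp bounds for high-dimensional online calibration," arXiv:2612.46695.

[19] S. Liang, P. Yi, and Y. Hong, "Distributed Nash equilibrium seeking for aggregative games with coupled constraints," *Automatica*, vol. 85, pp. 179–185, 2017.

[20] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[21] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

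[22] Y. Benyamini and Y. Sternfeld, "Spheres in infinite-dimensional normed spaces are Lipschitz contractible," *Proc. Amer. Math. Soc.*, vol. 88, no. 3, pp. 439–445, 1983.
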